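# Which Metric for the Median? Unanimity and Contamination in Parallel Bayesian Model Selection

Claude

*Autonomous unpublished manuscript*

**Abstract.** Divide-and-conquer Bayesian model selection combines the posterior model probabilities of data subsets through a geometric median, taken in the Euclidean metric or in an integral probability metric (IPM). Its guarantees apply when the clean subsets agree on one model. We ask what happens when they agree only that certain models are wrong, and which metric then resists contamination best. With $K$ models, $n$ clean subsets and $m$ contaminated ones, the probability that the median assigns beyond what any clean subset assigns, summed over models, is at most $\Gamma m/n$, where $\Gamma$ depends on the metric. We show that $\Gamma\ge\sqrt K/2$ for every kernel metric, and that the Euclidean metric attains this asymptotically. We construct a multiscale IPM with $\Gamma\le1+\frac12\log(K/2)$, and prove that the order $\log K$ is optimal among IPMs that treat the models symmetrically. No IPM at all has $\Gamma$ of smaller order than $\sqrt{\log K/\log\log K}$. For variable selection with $D$ predictors, the new metric raises the tolerable fraction of contaminated subsets from order $2^{-D/2}$ to order $1/D$.

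## 1. INTRODUCTION

Data often rule out many models without singling out one. Our main example is the normal linear model
$$Y=X\beta+\epsilon,\qquad \epsilon\sim N(0,\sigma^2I),\tag{1}$$
with $N$ observations, $D$ predictors and $K=2^D$ candidate sets of predictors. The data may show clearly that $x_1$ is needed and leave the other predictors in doubt. This conclusion concerns the total probability of a set of models, namely those that omit $x_1$. Posterior inclusion probabilities and the median probability model [1] depend on such totals.

Zhang, Lam and Lin [2] compute posterior model probabilities on $R$ subsets of the data and take their geometric median, building on [3, 4]. They allow the Euclidean metric or an IPM. They prove robustness to a constant fraction of contaminated subsets when the clean posteriors concentrate on the same model. Since the classical breakdown point of the median is $1/2$ for every norm [5, 6], the choice of metric may appear unimportant.

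This paper asks: *if all clean subsets reject a set of models, how much contamination makes the median accept it, and which metric makes this hardest?* Under every kernel metric, any ratio of contaminated to clean subsets above $2/\sqrt K$ can reverse the verdict completely. We construct an IPM under which a ratio of order $1/\log K$ is needed, and which retains the exponential concentration of [2]. We show that this order is optimal among label-invariant IPMs, and that no IPM has a sensitivity bounded independently of $K$.

The closest earlier results concern the Euclidean median in other problems. Its contamination bias can grow like the square root of the dimension [7], and Hoang [8] derives poisoning attacks on regression from a similar effect. From [8, 9] we borrow the device of placing all contamination at the target point and checking a first-order condition. The dimension-free bounds of [10] control Euclidean error, which does not control the probabilities of large sets of models. Our criterion is a quantitative form of box validity in Byzantine agreement [11], and our metric is an endpoint case of the real interpolation construction [12]. We know of no earlier work that optimizes this criterion over metrics.

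## 2. MEDIANS OF POSTERIOR MODEL PROBABILITIES

Let $\Pi_K$ be the set of probability vectors on $K\ge2$ models, and let $H=\{v\in\mathbb R^K:\sum_kv_k=0\}$. For a set $A$ of models, write $v(A)=\sum_{k\in A}v_k$, $\mathbf 1_A$ for its indicator and $U_A=\mathbf 1_A/|A|$. The point mass on model $M_k$ is $\mathbf e_k$. Logarithms are natural.

An IPM has the form $\|P-Q\|=\sup_{f\in\mathcal F}|\langle f,P-Q\rangle|$. We require it to be finite and to separate points, so IPMs are exactly the norms on $H$. A *kernel metric* is a norm that comes from an inner product. An IPM is *label-invariant* if permuting the models leaves it unchanged. For $f\in H$ we denote the dual norm by $\|f\|_*$, and the subdifferential of the norm by
$$\partial\|v\|=\{f\in H:\|f\|_*\le1,\ \langle f,v\rangle=\|v\|\}.$$

Suppose that $n\ge1$ clean subsets report $P_1,\ldots,P_n\in\Pi_K$ and that $m=R-n$ contaminated subsets report arbitrary $Q_1,\ldots,Q_m\in\Pi_K$. As in [2], a geometric median is any
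$$P_*\in\operatorname*{argmin}_{P\in\Pi_K}\Big\{\sum_{j=1}^n\|P-P_j\|+\sum_{i=1}^m\|P-Q_i\|\Big\}.\tag{2}$$
Define the *excess mass* of $x\in\Pi_K$ by
$$\operatorname{ex}(x)=\sum_{k=1}^K\Big(x_k-\max_{j\le n}P_j(k)\Big)_+.$$
The *sensitivity* of the IPM is the least $\Gamma$ such that
$$\operatorname{ex}(P_*)\le\Gamma\,m/n\tag{3}$$
for all $n$ and $m$, all reports and all medians. We set $\Gamma=\infty$ if there is no such constant. The case $m=n=1$ shows that $\Gamma\ge1$. For every set $B$ of models, (3) implies
$$P_*(B)\le\sum_{j=1}^nP_j(B)+\Gamma\,m/n.\tag{4}$$

Total variation might seem the natural metric for protecting the probabilities of sets. However, let the clean reports be $\mathbf e_1,\ldots,\mathbf e_{K-1}$ and let two contaminated subsets report $\mathbf e_K$. The objective in (2) is then $K-P(K)$, so $P_*=\mathbf e_K$ and $\Gamma\ge(K-1)/2$.

## 3. DIVIDE-AND-CONQUER WITH A MULTISCALE METRIC

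Under the Euclidean metric, a report $P_j$ pulls a candidate $x$ with force $v/\|v\|_2$, where $v=P_j-x$. A few large coordinates of $v$ can make this force negligible on a diffuse set that carries most of the disagreement. We would prefer the force $v/\|v\|_1$. The following metric supplies it, together with further terms that never have the wrong sign.

For $r>0$ and $v\in H$, let
$$\mathcal F_r=\{f\in H:\|f\|_1\le1,\ \|f\|_2\le r\},\qquad \|v\|_{(r)}=\max_{f\in\mathcal F_r}\langle f,v\rangle.$$
The *multiscale IPM* is
$$\|v\|_{\rm ms}=\int_0^{1/\sqrt2}\|v\|_{(r)}\,\frac{\mathrm dr}{r}.\tag{5}$$
The integral is finite because $\|v\|_{(r)}\le r\|v\|_2$. It defines a label-invariant norm with no tuning parameter.

> **Algorithm 1: Model selection with the multiscale median.**
> 1. Compute posterior model probabilities on each subset in parallel, with or without raising the likelihood to the $R$-th power.
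> 2. Solve the convex problem (2) with the norm (5).
> 3. Use $P_*$ for model averaging or for inclusion probabilities.

When the reports are MCMC frequencies, $K$ can be taken to be the number of distinct models visited.

## 4. IMPROVED ROBUSTNESS AND ITS LIMITS

We first give the guarantees for Algorithm 1, and then lower bounds for other metrics. Let $\Gamma_K=1+\frac12\log(K/2)$.

**Theorem 1 (Logarithmic Sensitivity).** *The multiscale IPM has $\Gamma\le\Gamma_K$.*

**Proof of Theorem 1.**

We need two facts about a maximizer $f$ of $\langle f,v\rangle$ over $\mathcal F_r$, where $0\ne v\in H$.

First, $v_k<0$ implies $f_k\le0$. Since $0$ is strictly feasible, the Karush–Kuhn–Tucker conditions give $v=\mu\mathbf 1+a\zeta+bf$, where $a,b\ge0$, $|\zeta_i|\le1$, and $\zeta_i=1$ whenever $f_i>0$. If $v_k<0<f_k$, then $\mu+a<0$. Hence $v_i<bf_i$ for every $i$, which is impossible because $v$ and $f$ both sum to zero.

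Second, let $r(v)=\|v\|_2/\|v\|_1$. The positive and negative parts of $v$ have equal mass, so $r(v)\le1/\sqrt2$. For $r\le r(v)$ the vector $rv/\|v\|_2$ lies in $\mathcal F_r$, and by Cauchy–Schwarz it is the only maximizer.

Now let $x$ be a median and let $B=\{k:x_k>\max_jP_j(k)\}$. We may assume that $B$ is nonempty. Its complement $A$ is nonempty because $x$ and $P_1$ have the same total. Put
$$h=U_A-U_B,\qquad \kappa=\|h\|_2^2=\frac1{|A|}+\frac1{|B|}\in[4/K,\,2].$$
Then $x+th\in\Pi_K$ for small $t>0$, and $\langle f,h\rangle=-\kappa f(B)$ for $f\in H$. Since $|f(B)|\le1/2$ on $\mathcal F_r$, we have $\|h\|_{(r)}\le\min(r\sqrt\kappa,\kappa/2)$. Splitting the integral at $r=\sqrt\kappa/2$ gives
$$\|h\|_{\rm ms}\le\frac\kappa2\Big(1+\frac12\log\frac2\kappa\Big)\le\frac\kappa2\,\Gamma_K.\tag{6}$$

Fix $j\le n$ and let $v=P_j-x$, which is negative on $B$. The right derivative of $\|v-th\|_{(r)}$ at $t=0$ is the largest value of $\kappa f(B)$ among the maximizers $f$. By the two facts, it is at most zero for all $r$, and it equals $\kappa r\,v(B)/\|v\|_2$ for $r\le r(v)$. The difference quotients are bounded in absolute value by $\|h\|_{(r)}$, so dominated convergence gives
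$$\frac{\mathrm d}{\mathrm dt}\Big|_{0+}\|v-th\|_{\rm ms}\le\kappa\,\frac{v(B)}{\|v\|_1}\le-\frac\kappa2\operatorname{ex}(x).\tag{7}$$
Each contaminated term in (2) has right derivative at most $\|h\|_{\rm ms}$. Since $x$ is a minimizer, (6) and (7) give $0\le-n\operatorname{ex}(x)+m\Gamma_K$. ∎

The next result follows the binomial argument of [3]. Let $\psi(\alpha,q)=(1-\alpha)\log\frac{1-\alpha}{1-q}+\alpha\log\frac\alpha q$.

**Theorem 2 (Concentration under Contamination).** *Let $0<q<\alpha<1/2$, $0\le\nu<(\alpha-q)/(1-q)$ and $\delta>0$, and let $B$ be a set of models. Suppose that a fixed collection of at least $(1-\nu)R$ reports are independent, and that each of them gives $B$ more than $\delta$ with probability at most $q$. The other reports are arbitrary. With probability at least*
$$1-\exp\Big\{-(1-\nu)R\,\psi\Big(\frac{\alpha-\nu}{1-\nu},q\Big)\Big\},$$
*every multiscale median satisfies the following.*

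1. *$P_*(B)\le R\delta+\Gamma_K\,\alpha/(1-\alpha)$.*
2. *If $B$ consists of all models except $M_1$, then $P_*(B)\le4\delta(1-\alpha)/(1-2\alpha)$.*

**Proof of Theorem 2.**

By Chernoff's bound, with the stated probability at most a fraction $(\alpha-\nu)/(1-\nu)$ of the collection gives $B$ more than $\delta$. Then $n\ge(1-\alpha)R$ reports give $B$ at most $\delta$, and we treat these as the clean ones.

*Proof of 1.* Apply (4) and Theorem 1.

*Proof of 2.* We have $\|\mathbf e_k-\mathbf e_1\|_{\rm ms}\le1$, and $r(\mathbf e_1-\mathbf 1/K)\in\mathcal F_r$ for $r\le1/2$. Hence
$$P(B)/2\le\|P-\mathbf e_1\|_{\rm ms}\le P(B)\qquad\text{for all }P\in\Pi_K.$$
Let $d=\|P_*-\mathbf e_1\|_{\rm ms}$. Comparing the objective at $P_*$ and at $\mathbf e_1$ gives $n(d-2\delta)-(R-n)d\le0$. Thus $d\le2\delta(1-\alpha)/(1-2\alpha)$. ∎

Result 1 allows nested models and requires no agreement among the clean subsets outside $B$. Result 2 recovers the model concentration of [2, Theorems 3 and 4] with a constant free of $K$.

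Our lower bounds use two lemmas, valid for any IPM.

**Lemma 1.** *Let $F(y)=\sum_j\pi_j\|P_j-y\|$, where the $P_j\in\Pi_K$ are finitely many and the weights $\pi_j>0$ sum to one. Suppose that $x\in\Pi_K$ and $\eta\ge0$ satisfy*
$$F(y)\ge F(x)-\eta\|y-x\|\qquad\text{for all }y\in\Pi_K.\tag{8}$$
*For every $\eta'>\eta$, there is a configuration with $m/n\le\eta'$ whose clean reports are copies of the $P_j$ and whose unique median is $x$. In particular, $\operatorname{ex}(x)\le\Gamma\eta$ if $\Gamma<\infty$. Condition (8) holds with $\eta=\|\sum_j\pi_jf_j\|_*$ for any $f_j\in\partial\|P_j-x\|$.*

*Proof.* Take $n_j\ge1$ copies of $P_j$, put $n=\sum_jn_j$, and choose these numbers and $m$ so that $\eta+\sum_j|n_j/n-\pi_j|<m/n\le\eta'$. Let every $Q_i$ equal $x$. By (8), the objective at $y$ exceeds that at $x$ by at least a positive multiple of $\|y-x\|$. The last assertion is the subgradient inequality. ∎

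**Lemma 2.** *For every $g\in H$ there are $x,\pi\in\Pi_K$ such that $\pi$ is supported on the smallest coordinates of $x$, and $F(y)=\sum_a\pi_a\|\mathbf e_a-y\|$ satisfies (8) with $\eta=\|g\|_*$. If $\min_ax_a>0$, then $g=\sum_a\pi_af_a$ for some $f_a\in\partial\|\mathbf e_a-x\|$.*

*Proof.* Map $(x,\pi)$ to the set of pairs $(x',\pi')\in\Pi_K^2$ in which $x'$ minimizes $\sum_a\pi_a\|\mathbf e_a-y\|+\langle g,y\rangle$ over $y$ and $\pi'$ minimizes $\langle\pi',x\rangle$. This map has nonempty convex values and a closed graph, so it has a fixed point by Kakutani's theorem (see the Appendix). Minimality of $x$ gives (8). At an interior $x$, the first-order condition gives the formula for $g$. ∎

**Theorem 3 (Kernel Metrics).**

1. *For every kernel metric and every $\eta>2/\sqrt K$, there are a set $B$ and a configuration with $m/n\le\eta$ such that $P_j(B)=0$ for all $j$, while the unique median has $P_*(B)=1$. Hence $\Gamma\ge\sqrt K/2$.*
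2. *The Euclidean metric has $\Gamma\le\sqrt{K+3}/2$.*

**Proof of Theorem 3.**

*Proof of 1.* Let $u_b\in H$ be the representer of $v\mapsto v_b$ in the inner product of the metric, scaled to norm one. For $v\ne0$ and $f\in\partial\|v\|$, the number $\langle f,u_b\rangle$ has the sign of $v_b$.

With independent random signs, $E\|\sum_b\pm u_b\|^2=K$. So some set $A$ has $\|\sum_{b\in A}u_b\|\ge\sqrt K/2$. Choose $g\in H$ with $\|g\|_*<\eta$ and $\sum_{b\in A}\langle g,u_b\rangle>1$, and apply Lemma 2.

Suppose that $\min_ax_a>0$. Then $\langle f_a,u_b\rangle<0$ for $a\ne b$, and $\langle f_b,u_b\rangle\le1$. Thus $\langle g,u_b\rangle\le\pi_b$, and summing over $A$ gives a contradiction. Hence $x$ vanishes on the support of $\pi$. Let $B$ be the complement of this support and apply Lemma 1.

*Proof of 2.* Let $x$ be a median with $\theta=\operatorname{ex}(x)>0$. Put
$$d_j=\|P_j-x\|_2>0,\quad W=\sum_jd_j^{-1},\quad w_j=\frac1{Wd_j},\quad \bar P=\sum_jw_jP_j,\quad \rho=\|\bar P-x\|_2.$$
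Differentiating (2) in the direction $\bar P-x$ gives $W\rho\le m$. By Cauchy–Schwarz,
$$\frac{n^2}{W^2}\le\sum_jw_jd_j^2=\sum_jw_j\|P_j\|_2^2-\|\bar P\|_2^2+\rho^2\le1-\frac1K+\rho^2.$$
Also $\theta\le\frac12\|x-\bar P\|_1\le\rho\sqrt K/2$. Therefore
$$\frac{m^2}{n^2}\ge\frac{\rho^2}{1-1/K+\rho^2}\ge\frac{4\theta^2}{K-1+4\theta^2}\ge\frac{4\theta^2}{K+3}.\qquad∎$$

Thus no kernel, even one that encodes similarity between models, improves asymptotically on the Euclidean metric. We next show that the logarithm in Theorem 1 is necessary when the models are treated symmetrically.

**Theorem 4 (Optimality among Label-Invariant Metrics).** *Consider any label-invariant IPM.*

1. *Let $L\ge11$ and $J\ge1$ be integers with $K\ge L^{J+1}$. For every $\eta>4/J$, there are a set $B$ and a configuration with $m/n\le\eta$ such that $P_j(B)=0$ for all $j$, while the unique median has $P_*(B)\ge1-10/L$.*
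2. *$\Gamma\ge(\log K-8)/20$.*

**Proof of Theorem 4.**

*Proof of 1.* We find a scale at which the norm grows slowly and hide the disagreement there. Let $\lambda(k)=\|\mathbf 1_C-\mathbf 1_{C'}\|$ for disjoint sets $C,C'$ of size $k$. By telescoping, some $k\in\{1,L,\ldots,L^{J-1}\}$ satisfies
$$\lambda(Lk)-\lambda(k)\le\lambda(L^J)/J.\tag{9}$$
Partition the models into $T_+,T_-,A,B$ with $|T_\pm|=k$ and $|A|=L^J$. Then $|B|\ge(1-2/L)K\ge|A|$. Fix $S\subset A$ of size $(L-1)k$, and put
$$T=T_+\cup T_-,\qquad W=(A\cup B)\setminus S,\qquad \xi=\mathbf 1_{T_+}-\mathbf 1_{T_-}.$$
For real $a$ let $z=\xi+a\mathbf 1_T+\frac12\mathbf 1_S$ and $v=z-\bar z\mathbf 1$, where $\bar z$ is the mean coordinate of $z$.

If $f\in\partial\|v\|$ and $v_i<v_j$, then $f_i\le f_j$, since swapping these two coordinates of $v$ cannot increase $\langle f,v\rangle$. For $a<-1$ the coordinates in $T$ are the smallest, so $f(T)\le0$. The convex function $a\mapsto\|v\|$ has subgradients $f(T)$ and tends to infinity with $a$. It therefore has a global minimizer $a\ge-1$.

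Fix this $a$, and choose $f\in\partial\|v\|$ with $f(T)=0$. After averaging over permutations, $f$ is constant on each of $T_+,T_-,S,W$. Let $w=f(S)=-f(W)$, which is nonnegative by the ordering above.

Swapping $T_+$ with $T_-$ changes $v$ by $2\xi$, so
$$\lambda(k)\le\|v\|=\langle f,\xi\rangle+w/2.$$
For $S'\subset B$ with $|S'|=|S|$ we have $f(S')\le0$, so
$$\lambda(Lk)\ge\langle f,\xi+\mathbf 1_S-\mathbf 1_{S'}\rangle\ge\langle f,\xi\rangle+w.$$
With (9), these give $w\le2\lambda(L^J)/J$.

Let $G$ be the group of permutations that preserve each of $T$, $A$ and $B$. The average of $\sigma f$ over $\sigma\in G$ is
$$\bar f=w\,\frac{|B|}{|W|}\,(U_A-U_B).$$
To bound its dual norm, take $y\in H$ and $B'\subset B$ with $|B'|=|A|$. Average $y$ over permutations within $A$ and within $B'$, subtract the image of the result under a swap of $A$ with $B'$, and halve. This does not increase the norm, and it produces $\frac12\langle U_A-U_{B'},y\rangle(\mathbf 1_A-\mathbf 1_{B'})$. Hence $\|U_A-U_{B'}\|_*\le2/\lambda(L^J)$. Averaging over $B'$ and using $|B|\le|W|$, we obtain
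$$\|\bar f\|_*\le4/J.\tag{10}$$

It remains to construct the reports. We have $K\bar z=2ak+(L-1)k/2\ge(L-5)k/2$. Let $Z=K\bar z+2k(1-a)_+$, which is at most $K\bar z+4k$, and define
$$x=\frac{\bar z\mathbf 1+(1-a)_+\mathbf 1_T}{Z},\qquad P_\sigma=\frac{\sigma z+(1-a)_+\mathbf 1_T}{Z}\quad(\sigma\in G).$$
These are probability vectors with $P_\sigma(B)=0$. Since $P_\sigma-x=\sigma v/Z$, we have $\sigma f\in\partial\|P_\sigma-x\|$. Moreover,
$$x(B)=\frac{|B|}K\cdot\frac{K\bar z}Z\ge\Big(1-\frac2L\Big)\frac{L-5}{L+3}\ge1-\frac{10}L.$$
Lemma 1 with equal weights and (10) give the result.

*Proof of 2.* Take $L=50$ and $J=\lfloor\log K/\log50\rfloor-1\ge\frac14\log K-2$. If $J\ge1$, Result 1 gives $\Gamma\ge J/5$. Otherwise $\log K<8$ and there is nothing to prove. ∎

Theorems 1 and 4 show that the best sensitivity among label-invariant IPMs has exact order $\log K$. Without any symmetry we obtain a weaker bound, which still diverges.

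**Theorem 5 (Arbitrary Metrics).** *There is a universal constant $c>0$ such that every IPM on $K\ge3$ models has*
$$\Gamma\ge c\sqrt{\frac{\log K}{\log\log K}}.$$

We prove Theorem 5 in the Appendix.

## 5. EXAMPLES

Both examples use the following consequence of convexity. If all $m$ contaminated subsets report $Q$, and the unit vectors $(P_j-Q)/\|P_j-Q\|_2$ have a sum of length less than $m$, then $Q$ is the unique Euclidean median.

The first example has one contaminated subset and fifty clean ones. Let $K=2^{30}$, and split the models other than $M_1,M_2$ into halves $A$ and $B$. Let 25 clean subsets report $0.01\mathbf e_1+0.99U_A$, let 25 report $0.01\mathbf e_2+0.99U_A$, and let $Q=0.005(\mathbf e_1+\mathbf e_2)+0.99U_B$. The sum of the unit vectors has length at most
$$\frac{50\cdot0.99\cdot2/\sqrt{K-2}}{0.005\sqrt2}<0.43.$$
So the Euclidean median gives probability $0.99$ to a set that every clean subset excludes. By Theorem 1, the multiscale median gives it less than $0.23$, whatever the contaminated subset reports.

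The second example uses posteriors generated by (1). Let $\sigma^2=1$ be known and let $\beta=(1,0,\ldots,0)$. Each subset has $s=N/R$ observations and a design with $X_{(j)}^TX_{(j)}=sI$. The prior is uniform over models, with independent $N(0,1)$ priors on the included coefficients. As in [2], subset likelihoods are raised to the $R$-th power.

**Proposition 1 (Variable Selection).** *Let $R\to\infty$ with $(\log N)/R\to c_0\in(0,\infty)$ and $D=\lceil\log^2R\rceil$. One can alter $D$ responses in each of $m=\lceil\sqrt R\rceil+1$ subsets so that, with probability tending to one, the inclusion probability of $x_1$ is*

1. *at least $1-e^{-N/10}$ on every clean subset;*
2. *at most $N^{-1/2}$ under the Euclidean median;*
3. *at least $1-O(R^{-1/2}\log^2R)$ under the multiscale median.*

**Proof of Proposition 1.**

Let $z_j=X_{(j)}^TY_{(j)}/\sqrt s$. Under the $j$-th posterior the predictors are included independently, with log-odds $\ell(z_{jd})$, where
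$$\ell(z)=\frac{RNz^2}{2(N+1)}-\frac12\log(N+1).$$
On clean subsets the $z_{jd}$ are independent $N(\sqrt s\beta_d,1)$ variables. With probability at least $1-Re^{-s/8}$, all of them have $z_{j1}\ge\sqrt s/2$. This gives Result 1 for large $R$, and Result 3 follows from (4) and Theorem 1.

Each design has $D$ linearly independent rows. By altering the corresponding responses we can arrange that $z_{j1}=0$ and $\ell(z_{jd})=0$ for $d\ge2$. The resulting posterior $Q$ includes $x_1$ with probability $(1+\sqrt{N+1})^{-1}$, and each other predictor with probability $1/2$.

On a clean subset, $\hat P_j=P_j/\|P_j\|_2$ is a tensor product of independent unit vectors in $\mathbb R^2$. Since $\ell(z)/R\to(z^2-c_0)/2$, the common law of the factors with $d\ge2$ converges to a nondegenerate law on $\{(1,0),(0,1)\}$. Hence there is $\gamma<1$ such that, for large $R$ and $i\ne j$,
$$E\langle\hat P_i,\hat P_j\rangle\le\gamma^{D-1},\qquad E\big[\|Q\|_2/\|P_j\|_2\big]\le\sqrt2\,\gamma^{D-1}.$$
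The unit vector $(P_j-Q)/\|P_j-Q\|_2$ lies within $2\|Q\|_2/\|P_j\|_2$ of $\hat P_j$. As $R^2\gamma^D\to0$, Markov's inequality shows that the sum of these unit vectors has length at most $\sqrt n+o_P(1)$. This is less than $m$ with probability tending to one, which gives Result 2. ∎

## 6. CONCLUSION

The metric matters greatly once the clean subsets disagree about the best model. The optimal sensitivity is asymptotically $\sqrt K/2$ among kernel metrics and has order $\log K$ among label-invariant IPMs. The multiscale metric attains the latter order and retains concentration on a single true model. Over all IPMs we have only located the optimum between the orders $\sqrt{\log K/\log\log K}$ and $\log K$.

The lower bounds are worst cases over the number of subsets, and they apply only to geometric medians. The plain average has excess mass at most $m/R$, but it does not concentrate under a fixed contamination rate. A majority vote on each predictor [13] protects inclusion decisions, but it does not give posterior model probabilities. We have not studied the numerical cost of minimizing (2) under the new metric.

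## 7. APPENDIX

**Proof of Theorem 5.**

Assume that $\Gamma<\infty$. We find $K$ unit vectors whose signed sums all have norm $O(\Gamma)$. We then build a signed sum whose norm grows by order $1/\Gamma$ at each of about $\log K/\log\log K$ stages.

Let $\tau_b=\max\{|v_b|:v\in H,\ \|v\|\le1\}$, and number the models so that $\tau_1\ge\cdots\ge\tau_K$. Fix $0<\varepsilon<1/(2K)$ so small that $4\varepsilon\|\zeta\|\le\|\xi\|$ for all $\zeta,\xi\in H$ with $\|\zeta\|_\infty\le K$ and $\|\xi\|_\infty=1/2$.

*Step 1: directions that detect signs.* Let $G_b$ be the union of the sets $\partial\|v\|$ over $v\in H$ with $\|v\|_\infty\le1$ and $v_b\ge\varepsilon$. It is compact.

Suppose that a convex combination of elements $f_j\in\partial\|v_j\|$ of $G_b$ were zero. Take $x=\mathbf 1/K$ and $P_j=x-v_j/K$. Then $-f_j\in\partial\|P_j-x\|$ and $\operatorname{ex}(x)\ge\varepsilon/K$, contrary to Lemma 1 with $\eta=0$. By separation and the symmetry $v\mapsto-v$, there is therefore a unit vector $u_b\in H$ such that
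$$v_b\langle f,u_b\rangle>0\quad\text{whenever }\|v\|_\infty\le1,\ |v_b|\ge\varepsilon,\ f\in\partial\|v\|.\tag{11}$$

*Step 2: bounded signed sums.* Let $\|g\|_*=1/(2\Gamma)$, and take $x,\pi$ from Lemma 2. By Lemma 1, $x$ gives mass at least $1/2$ to the support of $\pi$, so $\min_ax_a\ge1/(2K)>\varepsilon$. Thus $g=\sum_a\pi_af_a$, and (11) gives $\langle f_a,u_b\rangle<0$ for $a\ne b$. Hence $\langle g,u_b\rangle\le\pi_b$. Applying this to both $g$ and $-g$ yields
$$\sum_b|\langle f,u_b\rangle|\le4\Gamma\|f\|_*\qquad\text{for all }f\in H.\tag{12}$$
In particular, every signed sum of distinct $u_b$ has norm at most $4\Gamma$.

*Step 3: projections.* Let $B$ be a nonempty proper set of models, and let $z=\sum_{b\in B}c_bu_b$ with the $c_b$ not all zero. Choose $\zeta\in H$ with $\|\zeta\|_\infty\le K$ such that $\zeta_b=\pm1$ and $c_b\zeta_b\ge0$ on $B$. Let $\xi\in H$ vanish on $B$, with $\|\xi\|_\infty\le1/2$, and take $f\in\partial\|\xi+\varepsilon\zeta\|$. By (11), $\langle f,z\rangle>0$. Thus $z\ne0$, and if $\|\xi\|_\infty=1/2$, then
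$$\|\xi+z\|\ge\langle f,\xi\rangle\ge\|\xi\|-2\varepsilon\|\zeta\|\ge\|\xi\|/2.$$
By homogeneity and a dimension count, $H$ is the direct sum of $\{\xi\in H:\xi=0\text{ on }B\}$ and $\operatorname{span}\{u_b:b\in B\}$. The projection onto the first summand has norm at most 2, so the projection onto the second has norm at most 3. Taking $B=\{b\}$ gives $|u_b(b)|\ge\tau_b/3$. Consequently,
$$\|y-u_b\|\le1/12\quad\text{implies}\quad|y_b|\ge\tau_b/4.\tag{13}$$

Let $E_k$ be the projection onto the first summand for $B=\{1,\ldots,k\}$, and let $\Theta_k=\sum_{b>k}\tau_b$. Applying (12) to the functionals $v\mapsto(E_kv)_b$, $b>k$, gives $\sum_a\|E_ku_a\|_1\le8\Gamma\Theta_k$. Applying it to the coordinates of $(I-E_k)v$ in an Auerbach basis gives $\sum_a\|u_a-E_ku_a\|\le12\Gamma k$. By Markov's inequality, for $k<p\le K$ at least $p/2$ indices $a\le p$ satisfy
$$\|u_a-E_ku_a\|\le48\Gamma k/p,\qquad\|E_ku_a\|_1\le32\Gamma\Theta_k/p.\tag{14}$$

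*Step 4: growth of the norm.* Let $V(w)=\sum_b(|w_b|-\tau_b/8)_+$. We claim that, for $\xi,w\in H$,
$$V(w)>6\|\xi\|_1\quad\text{implies}\quad\max_\pm\|\xi\pm w\|\ge\|\xi\|+\frac1{16\Gamma}.\tag{15}$$
Put $\Psi(z)=\frac12(\|z+\xi\|+\|z-\xi\|)$, so that $\Psi\ge\|\xi\|$. Let $z$ minimize $\Psi(z)+\|w-z\|/(2\Gamma)$ over $H$. Then $\Psi(z')\ge\Psi(z)-\|z'-z\|/(2\Gamma)$ for all $z'\in H$.

If $z\ne0$, write $z=z_+-z_-$ for its positive and negative parts, let $Z=\|\xi\|_1+\|z\|_1/2$, and set
$$x=\frac{|\xi|+z_-}Z,\qquad P_\pm=\frac{|\xi|\pm\xi+z_+}Z.$$
These are probability vectors with $P_\pm-x=(z\pm\xi)/Z$. So (8) holds with equal weights and $\eta=1/(2\Gamma)$, and Lemma 1 gives
$$\frac{\|z\|_1/2-\|\xi\|_1}Z\le\operatorname{ex}(x)\le\frac12.$$
Hence $\|z\|_1\le6\|\xi\|_1$, which also holds if $z=0$. Now $\|w-z\|\le1/8$ would imply $\|z\|_1\ge V(w)$, a contradiction. Therefore
$$\Psi(w)\ge\Psi(z)+\frac{\|w-z\|}{2\Gamma}\ge\|\xi\|+\frac1{16\Gamma},$$
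which proves (15).

*Step 5: choice of scales.* We may assume that $\Gamma\le\log K$. Let
$$\Lambda=\lceil3200\log^2K\rceil,\qquad J=\Big\lfloor\frac{\log K}{10\log\Lambda}\Big\rfloor.$$
Since $\Gamma\ge1$, it suffices to prove $\Gamma^2\ge J/128$ when $J\ge1$. We construct $w_1,\ldots,w_J\in H$ whose signed sums have norm at most $8\Gamma$ and which satisfy
$$V(w_l)>6\sum_{i<l}\|w_i\|_1,\qquad l=1,\ldots,J.\tag{16}$$
Choosing signs successively by (15) then gives $J/(16\Gamma)\le8\Gamma$, as required.

For $1\le k<K$, let $p(k)$ maximize $p\tau_p$ over $k<p\le K$. Summing $\tau_b\le p(k)\tau_{p(k)}/b$ over $b>k$ gives
$$\Theta_k\le p(k)\,\tau_{p(k)}\log K.\tag{17}$$

*Case 1: some $k\ge\sqrt K$ has $p=p(k)\ge\Lambda k$.* By (13), (14) and (17), there are at least $p/2\ge\sqrt K$ indices $a\le p$ for which $y_a=E_ku_a$ satisfies
$$|y_a(a)|\ge\tau_a/4,\qquad\|y_a\|_1\le\Lambda\tau_p/100.$$
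Choose disjoint sets $S_1,\ldots,S_J$ of these indices with $|S_l|=\Lambda^l$. This is possible because $2\Lambda^J\le2K^{1/10}\le\sqrt K$.

Let $w_l=\sum_{a\in S_l}\pm y_a$. With independent random signs, Jensen's inequality gives $E|w_l(a)|\ge|y_a(a)|$ for $a\in S_l$, and hence $EV(w_l)\ge\Lambda^l\tau_p/8$. Fix signs that attain this bound. Then (16) holds, because
$$6\sum_{i<l}\|w_i\|_1\le\frac{12}{100}\Lambda^l\tau_p<\frac18\Lambda^l\tau_p.$$
Each signed sum of the $w_l$ is the image under $E_k$ of a signed sum of distinct $u_a$. Its norm is at most $8\Gamma$ by (12).

*Case 2: $p(k)<\Lambda k$ for all $\sqrt K\le k<K$.* For these $k$, (17) gives $\Theta_k\le\Lambda k\tau_k\log K$. Define the decreasing sequence
$$k_l=\lceil\sqrt K\rceil\Lambda^{4(J-l)},\qquad l=0,\ldots,J,$$
which satisfies $k_0\le2K^{9/10}\le K$. For $l\ge1$, apply (14) with $k=k_l$ and $p=k_{l-1}$. Since $p/2>k$, there is an index $a_l\in(k_l,k_{l-1}]$ such that $w_l=E_{k_l}u_{a_l}$ satisfies
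$$\|u_{a_l}-w_l\|\le\frac{48\Gamma}{\Lambda^4}\le\frac1{12J},\qquad\|w_l\|_1\le\frac{\tau_{k_l}}\Lambda.$$
By (13), $V(w_l)\ge\tau_{a_l}/8\ge\tau_{k_{l-1}}/8$. On the other hand, $\sum_{i<l}\|w_i\|_1\le J\tau_{k_{l-1}}/\Lambda$. Since $48J<\Lambda$, (16) holds. The $a_l$ are distinct, so by (12) every signed sum of the $w_l$ has norm at most $4\Gamma+1/12\le8\Gamma$. ∎

Besides standard convex analysis, we used two classical results.

**Theorem 6 (Kakutani [14]).** *Let $C\subset\mathbb R^d$ be nonempty, compact and convex. Suppose that $\Phi$ maps each point of $C$ to a nonempty convex subset of $C$ and has a closed graph. Then $x\in\Phi(x)$ for some $x\in C$.*

**Lemma 3 (Auerbach; see [15]).** *Every finite-dimensional normed space has a basis of unit vectors whose coordinate functionals have norm one.*
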